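\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{fullpage}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{On affine isoperimetric inequalities for small sections in Wicksell's corpuscle problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the negative moments, of order $q\in[0,2)$, of the radii of hyperplane sections of an arbitrary convex particle in $\R^n$. We prove that, for given volume, an affine invariant mean of these moments over all directions is minimised exactly by ellipsoids. This is shown for all $q$ if $n\leq9$, and in every dimension if $q\leq1$ or $q$ is sufficiently close to $2$. In the remaining cases we obtain the inequality up to a factor $0.97$. For centrally symmetric bodies the two ends of the family are the Blaschke--Santal\'o inequality and the classical affine isoperimetric inequality. The case $q=1$ gives a sharp upper bound for the number of particles in a stationary, possibly anisotropic, system of convex particles.
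\end{abstract}

\section{Wicksell's problem for convex particles}
\label{sec:problem}

Let $K$ be a convex body in $\R^n$, $n\geq2$, that is, a compact convex set with interior points. Write $|\cdot|$ for volume in the appropriate dimension and $\kappa_n$ for the volume of the unit ball. We measure $K$ and its sections by the radii of balls of the same volume,
\begin{displaymath}
 R(K)=\left(\frac{|K|}{\kappa_n}\right)^{1/n},\qquad
 r_K(u,\sigma)=\left(\frac{|\{x\in K:\ip{x}{u}=\sigma\}|}{\kappa_{n-1}}\right)^{1/(n-1)},
\end{displaymath}
where $u\in S^{n-1}$ and $\sigma\in\R$.

Consider a stationary process of convex particles with intensity $N\in(0,\infty)$, whose typical particle $K$ has finite expected diameter. Its profiles in the hyperplane $u^\perp$ have an intensity $N_u$ and a radius distribution $F_u$. By Campbell's theorem,
\begin{equation}
 \label{campbell}
 N_u\int_0^\infty g(x)\,dF_u(x)=N\,\E\int_{\{r_K(u,\sigma)>0\}}g(r_K(u,\sigma))\,d\sigma
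\end{equation}
for measurable $g\geq0$. For balls this is the integral equation of Wicksell \cite{wick25}. The weight of the small sections is measured by
\begin{displaymath}
 m_q(K,u)=\frac1{b_q}\int_{\{r_K(u,\sigma)>0\}}r_K(u,\sigma)^{-q}\,d\sigma\in(0,\infty]\,,
 \qquad b_q=\int_{-1}^1(1-s^2)^{-q/2}\,ds\,,
\end{displaymath}
where $0\leq q<2$. The corresponding observable quantity is
\begin{equation}
 \label{observable}
 W_q(u)=\frac{N_u}{b_q}\int_0^\infty x^{-q}\,dF_u(x)=N\,\E\,m_q(K,u)\,.
\end{equation}
For balls $W_q(u)=N\,\E R(K)^{1-q}$. In particular $W_1(u)=N$, which is the counting formula of Saltykov and Fullman, see \cite{dhos}.

The subject of this paper is what remains of these identities for arbitrary convex shapes. Let $du$ be the uniform probability measure on $S^{n-1}$, and put $\|f\|_{-\gamma}=(\int f^{-\gamma}\,du)^{-1/\gamma}$. We consider the inequality
\begin{equation}
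 \label{main}
 \|m_q(K,\cdot)\|_{-\gamma}\geq R(K)^{1-q}\,,\qquad \gamma=\frac{n(n-1)}{n-1+q}\,.
\end{equation}
Both sides are invariant under volume preserving affine maps. Indeed, let $p=q/(n-1)$ and let $A_\xi$ be the density of the image of Lebesgue measure on $K$ under $\ip{\cdot}{\xi}$. The function $J(\xi)=\int_{\{A_\xi>0\}}A_\xi^{-p}$ is homogeneous of degree $1+p$ and is a constant multiple of $m_q$ on the sphere. Since $\gamma=n/(1+p)$, the integral $\int m_q^{-\gamma}\,du$ is a constant multiple of the volume of $\{J\leq1\}$, which has the stated invariance.

For $q=0$ and centrally symmetric $K$, (\ref{main}) is the Blaschke--Santal\'o inequality. At the other end, let $K$ be of class $C^2_+$ with curvature function $f_K$. Then $m_q(K,u)$ converges as $q\uparrow2$ to the lower tail constant
\begin{displaymath}
 \lim_{x\downarrow0}x^{-2}\,|\{\sigma:0<r_K(u,\sigma)\leq x\}|
 =\tfrac12\left(f_K(u)^{-1/(n-1)}+f_K(-u)^{-1/(n-1)}\right).
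\end{displaymath}
For symmetric $K$ the limit of (\ref{main}) is therefore the classical affine isoperimetric inequality $\int f_K^{n/(n+1)}\,du\leq R(K)^{n(n-1)/(n+1)}$. The intermediate cases do not follow from these two by H\"older's inequality, which bounds intermediate moments from above.

For spherical particles, upper tails were treated by Drees and Reiss \cite{dreereis92} and lower tails by K\"otzer and Molchanov \cite{km}. The latter showed that a lower tail index $\alpha$ at zero becomes $\min\{2,\alpha+1\}$ in a hyperplane section. The same number $2$ bounds our range of $q$. Ellipsoidal particles go back to Wicksell \cite{wick26}, and convex particles of one known shape are studied in \cite{jjv}.

In convex geometry, earlier work mostly concerns positive powers of section volumes. Sharp inequalities for certain integer powers are due to Schneider \cite{schn85}. Positive real powers define the $p$-cross-section bodies of Gardner and Giannopoulos \cite{gg} and, for chords, the radial mean bodies of Gardner and Zhang \cite{gz}. For the latter, Haddad and Ludwig \cite{hl1,hl2} proved the sharp affine inequalities, and for $n=2$ the inequality (\ref{main}) continues their family to negative powers of the chord length. Positive chord powers at fixed perimeter are treated in \cite{frank}. For $n=2$ and $q=1$, the arithmetic mean of $m_1$ is a multiple of the energy of O'Hara and Solanes \cite{os}, which is least for discs. A different family joining the two classical inequalities, built from boundary curvature, is given by the $L_p$ affine surface areas of Lutwak \cite{lut96}.

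We prove (\ref{main}), with equality only for ellipsoids, for all $q\in[0,2)$ if $n\leq9$, and for $q\in[0,1]\cup[q_n,2)$ in any dimension $n$, with some $q_n<2$. For $n\geq10$ and $1<q<q_n$ we prove it only with a factor $0.97$ on the right-hand side, and the sharp constant is left open. The proof applies the Blaschke--Santal\'o inequality to the bodies formed by the centroids of the caps of $K$, and derives differential inequalities in the volume of the cap.

\section{Convex bodies and their caps}
\label{sec:caps}

We use the following classical facts, see \cite[Sections 7.2 and 10.5]{schn14}. Let $h_L$ be the support function of a convex body $L$. If $M$ is of class $C^2_+$ with curvature function $f_M$, then Minkowski's inequality states that
\begin{equation}
 \label{minkowski}
 \int h_Lf_M\,du\geq R(L)\,R(M)^{n-1}\,,
\end{equation}
with equality for $L=M$. Let $R^*(L)$ be the supremum of $\|h_L-\ip{z}{\cdot}\|_{-n}$ over the interior points $z$ of $L$. Then
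\begin{equation}
 \label{santalo}
 R(L)\leq R^*(L)\leq nR(L)\,.
\end{equation}
The first bound is the Blaschke--Santal\'o inequality, in which equality holds exactly for ellipsoids. The second follows from John's theorem, since $R^*$ is monotone under inclusion. We also need Minkowski's integral inequality for a negative exponent: for positive functions $f_t$ on the sphere and a $\sigma$-finite measure $\omega$,
\begin{equation}
 \label{super}
 \Big\|\int f_t\,d\omega(t)\Big\|_{-\gamma}\geq\int\|f_t\|_{-\gamma}\,d\omega(t)\,,\qquad\gamma>0\,.
\end{equation}
If $\int f_t\,d\omega$ is positive, finite and continuous, equality requires almost all $f_t$ to be proportional to it.

In the rest of this section $K$ is a convex body with $R(K)=1$ and centroid at the origin. No smoothness is assumed. Let $\mu$ be Lebesgue measure on $K$ divided by $\kappa_{n-1}$, and let $v=\kappa_n/\kappa_{n-1}$ be its total mass. For $0<t<v$ define $\sigma(t,u)$ and $a(t,u)$ by
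\begin{displaymath}
 \mu\{x:\ip{x}{u}>\sigma(t,u)\}=t\,,\qquad a(t,u)=r_K(u,\sigma(t,u))^{n-1}\,.
\end{displaymath}
Consider the compact convex sets
\begin{displaymath}
 M_t=M_t(K)=\left\{\int x\,g(x)\,d\mu(x):\ 0\leq g\leq1,\ \int g\,d\mu=t\right\},
\end{displaymath}
and denote their support functions by $h(t,\cdot)$. Clearly $M_t\subset tK$ and $M_{v-t}=-M_t$. The body $t^{-1}M_t$ is bounded by Dupin's surface of centres and is called the Ulam floating body in \cite{hsw}. It converges to $K$ as $t\downarrow0$. The Hessian formula in the next proof goes back to Dupin.

\begin{lemma}
 \label{lem:dupin}
 The function $h$ is $C^2$ on $(0,v)\times S^{n-1}$, with $\partial_th=\sigma$ and $\partial_t^2h=-1/a$. The body $M_t$ is of class $C^2_+$, and its curvature function satisfies
 \begin{equation}
  \label{curvature}
  f_{M_t}(u)\geq(n+1)^{1-n}\,a(t,u)^{n+1}\,.
 \end{equation}
\end{lemma}

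\begin{proof}
 Put $G(\sigma,\xi)=\int(\ip{x}{\xi}-\sigma)_+\,d\mu$. A hyperplane through an interior point of $K$ meets $\partial K$ in a set of $(n-1)$-volume zero. By Fubini's theorem and dominated convergence, $G$ is therefore $C^2$ on the set of $(\sigma,\xi)$ that describe such hyperplanes. If $|\xi|=1$ and the section $S$ has centroid $c$, then
 \begin{displaymath}
  G_{\sigma\sigma}=a\,,\qquad G_{\sigma\xi}=-ac\,,\qquad
  G_{\xi\xi}=\frac1{\kappa_{n-1}}\int_Sx\otimes x\,dx\,.
 \end{displaymath}
 We have $h(t,\xi)=\min_\sigma\,(t\sigma+G(\sigma,\xi))$. The minimum is attained at $\sigma(t,\xi)$, which is $C^1$ by the implicit function theorem. Hence $\partial_th=\sigma$ and $\nabla_\xi h=G_\xi$ are $C^1$, $\partial_t^2h=-1/a$, and
 \begin{displaymath}
  \nabla_\xi^2h=G_{\xi\xi}-\frac{G_{\sigma\xi}\otimes G_{\sigma\xi}}{G_{\sigma\sigma}}
  =\frac1{\kappa_{n-1}}\int_S(x-c)\otimes(x-c)\,dx\,.
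 \end{displaymath}
 This matrix is positive definite on $\xi^\perp$, and its determinant there is $f_{M_t}(\xi)$. A volume preserving affine map of $S$ makes it scalar on $\xi^\perp$ without changing the determinant. Its trace is then at least the trace for a ball of volume $|S|$. For that ball all $n-1$ eigenvalues equal $a^{(n+1)/(n-1)}/(n+1)$, which gives (\ref{curvature}).
\end{proof}

We work with the three functions
\begin{displaymath}
 \rho(t)=R(M_t)\,,\qquad\rho^*(t)=R^*(M_t)\,,\qquad\lambda(t)=\|1/a(t,\cdot)\|_{-n}\,.
\end{displaymath}
For the unit ball write $s=s(t)$ for $\sigma(t,u)$ and put $r=r(t)=\sqrt{1-s^2}$. From now on $r$ and $s$ denote these fixed functions of $t$, and primes denote derivatives in $t$. Then $s'=-r^{1-n}$ and $r'=sr^{-n}$, and $r$ is of order $t^{1/(n+1)}$ as $t\downarrow0$. For the unit ball, $\rho=\rho^*=\rho_0$ and $\lambda=\lambda_0$, where
\begin{displaymath}
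 \rho_0=\frac{r^{n+1}}{n+1}\,,\qquad\rho_0'=s\,,\qquad\lambda_0=-\rho_0''=r^{1-n}\,.
\end{displaymath}
The following lemma uses the symmetrization argument known from centroid bodies, see \cite{lyz}.

\begin{lemma}
 \label{lem:steiner}
 For $0<t<v$ we have $\rho_0(t)\leq\rho(t)\leq\min\{t,v-t\}$.
\end{lemma}

\begin{proof}
 The upper bound follows from $M_t\subset tK$ and $M_{v-t}=-M_t$. Write points as $(y,z)\in\R^{n-1}\times\R$. Let $c(y)$ be the midpoint of the chord of $K$ over $y$, and let $\tilde K$ be the Steiner symmetral of $K$ in the last coordinate. Suppose that $g$ generates the point $(Y,Z)$ of $M_t(\tilde K)$. The two functions $g(y,\pm(z-c(y)))$ generate points $(Y,C\pm Z)$ of $M_t(K)$ with the same $C$. So $M_t(\tilde K)$ lies in the Steiner symmetral of $M_t(K)$, and $|M_t(\tilde K)|\leq|M_t(K)|$.

 A suitable finite sequence of symmetrizations turns $K$ into a body containing the ball of radius $1-\varepsilon$. Since $M_t$ is monotone under inclusion, the lower bound follows as $\varepsilon\downarrow0$.
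\end{proof}

\begin{lemma}
 \label{lem:ode}
 The functions $\rho$ and $\rho^*$ are concave, and $-(\rho^*)''\geq\lambda$ in the sense of measures. The ratios
 \begin{displaymath}
  x=\rho/\rho_0\,,\qquad x^*=\rho^*/\rho_0\,,\qquad y=\lambda/\lambda_0\,,\qquad z=\rho''/\rho_0''\,,
 \end{displaymath}
 of which the last is defined almost everywhere, satisfy
 \begin{equation}
  \label{nonlinear}
  y^{n+1}x^n\geq x^*\,,\qquad y^nx^{n-1}z\geq1\,.
 \end{equation}
\end{lemma}

\begin{proof}
 By Lemma \ref{lem:dupin},
 \begin{displaymath}
  2h(t,u)=h(t-\varepsilon,u)+h(t+\varepsilon,u)
  +\int_{-\varepsilon}^\varepsilon\frac{\varepsilon-|\tau|}{a(t+\tau,u)}\,d\tau\,.
 \end{displaymath}
 Subtract $\ip{z_-+z_+}{u}$, where $z_\pm$ is an interior point of $M_{t\pm\varepsilon}$. The three terms on the right become positive, so $(z_-+z_+)/2$ is an interior point of $M_t$. Now (\ref{super}) gives
 \begin{displaymath}
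  2\rho^*(t)\geq\rho^*(t-\varepsilon)+\rho^*(t+\varepsilon)
  +\int_{-\varepsilon}^\varepsilon(\varepsilon-|\tau|)\lambda(t+\tau)\,d\tau\,.
 \end{displaymath}
 As $\rho^*$ is bounded, this proves the assertions about $\rho^*$.

 Fix $t$ and write $f=f_{M_t}$. Let $\bar h>0$ be the support function of $M_t$ with respect to any interior point. By (\ref{curvature}) and H\"older's inequality,
 \begin{displaymath}
  (n+1)^{-\frac{n(n-1)}{n+1}}\lambda^{-n}\leq\int f^{\frac n{n+1}}\,du
  \leq\left(\int\bar hf\,du\right)^{\frac n{n+1}}\left(\int\bar h^{-n}\,du\right)^{\frac1{n+1}}.
 \end{displaymath}
 Here $\int\bar hf\,du=\rho^n$. Optimising the interior point we get $\lambda^{n+1}\rho^n\geq(n+1)^{1-n}\rho^*$. This is an equality for the unit ball, and the first inequality in (\ref{nonlinear}) follows.

 By (\ref{minkowski}), for all $\tau\in(0,v)$,
 \begin{displaymath}
  \rho(\tau)\leq\rho(t)^{1-n}\int h(\tau,u)f(u)\,du\,,
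 \end{displaymath}
 with equality at $\tau=t$. The right-hand side is a concave $C^2$ function of $\tau$. Thus $\rho$ is a minimum of concave functions, and so is concave. At each point where $\rho$ is twice differentiable, comparison of the second derivatives and (\ref{curvature}) yield
 \begin{displaymath}
  -\rho''\rho^{n-1}\geq\int\frac fa\,du\geq(n+1)^{1-n}\lambda^{-n}\,.
 \end{displaymath}
 Again equality holds for the unit ball, which gives the second inequality in (\ref{nonlinear}).
\end{proof}

By Lemma \ref{lem:steiner}, (\ref{santalo}) and the concavity of $\rho_0$, we have $1\leq x\leq x^*\leq C_n$ with a constant depending only on $n$. The first inequality in (\ref{nonlinear}) reads $y\geq x^{-(n-1)/(n+1)}(x^*/x)^{1/(n+1)}$. Since $x^{-(n-1)/(n+1)}$ is convex, there is a constant $c_n>0$, depending only on $n$, such that
\begin{equation}
 \label{linear1}
 (n+1)(y-1)\geq-(n-1)(x-1)+c_n(x^*-x)\,.
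\end{equation}
The second inequality in (\ref{nonlinear}) and the inequality between the arithmetic and geometric means give
\begin{equation}
 \label{linear2}
 n(y-1)\geq-(n-1)(x-1)-(z-1)\,.
\end{equation}

The next lemma combines these estimates into a lower bound for
\begin{displaymath}
 T_q(u)=\int_0^v\frac{r(t)^{-q}}{a(t,u)}\,dt\,.
\end{displaymath}
Its hypotheses do not involve $K$. We use the measure $d\nu=\lambda_0\,dt$, which is Lebesgue measure in the variable $s\in(-1,1)$, and the operator
\begin{displaymath}
 D=-r^{2n}\frac{d^2}{dt^2}=-(1-s^2)\frac{d^2}{ds^2}-(n-1)s\frac d{ds}\,.
\end{displaymath}
Direct calculation gives
\begin{equation}
 \label{Dr}
 Dr=\frac nr-(n-1)r>0\,,\qquad D\log r=\frac{n+1}{r^2}-n\,.
\end{equation}

\begin{lemma}
 \label{lem:criterion}
 Let $0\leq q<2$. Let $\psi\leq r$ and $\chi\geq0$ be smooth functions on $(0,v)$, symmetric about $v/2$. Assume that near $t=0$ either $\psi\equiv r$ or $\psi\equiv0$, and that $\chi'=O(t^{-1})$ and $\chi''=O(t^{-2})$. Suppose that
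 \begin{align}
  &\varphi:=r^{-q}-\psi-n\chi\geq0\,,\label{cond1}\\
  &D\psi+c_n\varphi\geq0\,,\quad\text{with strict inequality for small $t$}\,,\label{cond2}\\
  &(D+n-1)(\psi-\chi)\geq(n-1)r^{-q}\,.\label{cond3}
 \end{align}
 Then $\|T_q\|_{-n}\geq b_q$, and equality implies that $K$ is an ellipsoid.
\end{lemma}

\begin{proof}
 We first integrate by parts twice, using $1/a=-\partial_t^2h$. No boundary terms occur, since $\partial_th$ is bounded, $h=O(t)$ and $tr'=O(r)$ as $t\downarrow0$, and similarly at $t=v$. With $h(v-t,u)=h(t,-u)$ we obtain
 \begin{displaymath}
  \int_0^v\frac{r}{a(t,u)}\,dt=\int_0^v(-r'')\,\frac{h(t,u)+h(t,-u)}2\,dt\,.
 \end{displaymath}
 The last fraction does not change if $M_t$ is translated, so by (\ref{super}) its $\|\cdot\|_{-n}$ mean is at least $\rho^*(t)$. Since $-r''>0$ and $r^{-q}\geq r$, another application of (\ref{super}) gives
 \begin{displaymath}
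  \|T_q\|_{-n}\geq\int_0^v(-r'')\rho^*\,dt+\int_0^v(r^{-q}-r)\lambda\,dt\,.
 \end{displaymath}
 The concave function $\rho^*$ lies between $0$ and $n\min\{t,v-t\}$, so it has bounded slopes. Integrating $-(\rho^*)''\geq\lambda$ against $r-\psi\geq0$, again without boundary terms, we get
 \begin{displaymath}
  \int_0^v(\psi''-r'')\rho^*\,dt\geq\int_0^v(r-\psi)\lambda\,dt\,.
 \end{displaymath}
 Hence
 \begin{displaymath}
  \|T_q\|_{-n}\geq\int_0^v(-\psi'')\rho^*\,dt+\int_0^v(r^{-q}-\psi)\lambda\,dt\,.
 \end{displaymath}
 With $\rho_0,\lambda_0$ in place of $\rho^*,\lambda$, the right-hand side equals $\int r^{-q}\,d\nu=b_q$. We subtract this and use $(n+1)(-\psi'')\rho_0\,dt=D\psi\,d\nu$ to arrive at
 \begin{equation}
  \label{step1}
  (n+1)\big(\|T_q\|_{-n}-b_q\big)\geq\int\big[(x^*-1)D\psi+(n+1)(\varphi+n\chi)(y-1)\big]\,d\nu\,.
 \end{equation}

 In order to use (\ref{linear2}) we need to control $z$. Put $\eta=\rho-\rho_0$. For $t\leq v/2$ we have $\rho_0\geq ts\geq t(1-r^2)$, so $0\leq\eta\leq tr^2$ by Lemma \ref{lem:steiner}. For $t\leq v/4$ the one-sided derivatives of the concave function $\rho$ satisfy
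 \begin{displaymath}
  1\geq\rho'(t)\geq\frac{\rho_0(2t)-t}{t}\geq1-2r(2t)^2\,.
 \end{displaymath}
 Thus $\eta'=O(r^2)$. Since $\chi=O(\log(1/t))$, both $\chi\eta'$ and $\chi'\eta$ tend to zero at the endpoints, and $\chi''\eta$ is integrable. The singular part of the measure $-\rho''$ is nonnegative and $\chi\geq0$. Integration by parts therefore gives
 \begin{equation}
  \label{step2}
  \int\chi(z-1)\,d\nu\leq\int_0^v(-\chi'')\eta\,dt=\frac1{n+1}\int(x-1)D\chi\,d\nu\,.
 \end{equation}

 In (\ref{step1}) apply (\ref{linear1}) to the term with $\varphi$, and apply (\ref{linear2}) and (\ref{step2}) to the term with $\chi$. Since $\varphi+(n+1)\chi=r^{-q}-(\psi-\chi)$, the result is
 \begin{align*}
  (n+1)\big(\|T_q\|_{-n}-b_q\big)\geq{}&\int(x^*-x)\,[D\psi+c_n\varphi]\,d\nu\\
  &+\int(x-1)\,\big[(D+n-1)(\psi-\chi)-(n-1)r^{-q}\big]\,d\nu\,.
 \end{align*}
 Both integrands are nonnegative. If $\|T_q\|_{-n}=b_q$, then (\ref{cond2}) and continuity force $\rho^*(t)=\rho(t)$ for all small $t$. These bodies $M_t$ are then ellipsoids, and so is $K=\lim_{t\downarrow0}t^{-1}M_t$.
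\end{proof}

\section{Negative moments in Wicksell's corpuscle problem}
\label{sec:moments}

Throughout this section $p=q/(n-1)$ and $\gamma=n/(1+p)$, as in (\ref{main}).

\begin{theorem}
 \label{thm:sharp}
 For every $n\geq2$ there is a number $q_n\in[1,2)$, with $q_n=1$ for $n\leq9$, such that the following holds. If $q\in[0,1]\cup[q_n,2)$, then every convex body $K\subset\R^n$ satisfies
 \begin{displaymath}
  \|m_q(K,\cdot)\|_{-\gamma}\geq R(K)^{1-q}\,,
 \end{displaymath}
 with equality if and only if $K$ is an ellipsoid. The exponent $\gamma$ cannot be replaced by a larger one.
\end{theorem}

\begin{proof}
 An ellipsoid centred at the origin has
 \begin{displaymath}
  r_K(u,\sigma)=\left(\frac{R(K)^n}{h_K(u)}\right)^{1/(n-1)}\sqrt{1-\frac{\sigma^2}{h_K(u)^2}}\,,
 \end{displaymath}
 and therefore
 \begin{equation}
  \label{ellipsoid}
  m_q(K,u)=h_K(u)^{1+p}R(K)^{-np}\,.
 \end{equation}
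 Since $\|h_K\|_{-n}=R(K)$, equality holds for ellipsoids. Unless the ellipsoid is a ball, (\ref{ellipsoid}) is not constant in $u$, so the inequality fails for every larger exponent.

 Now let $K$ be arbitrary. By scaling and translation we may normalise it as in Section \ref{sec:caps}. The substitution $\sigma=\sigma(t,u)$ gives $b_qm_q(K,u)=\int_0^va(t,u)^{-1-p}\,dt$. Also $\int_0^vr^{1-n-q}\,dt=b_q$. H\"older's inequality yields $T_q(u)\leq b_q\,m_q(K,u)^{1/(1+p)}$, whence
 \begin{equation}
  \label{holder}
  \|m_q(K,\cdot)\|_{-\gamma}\geq\big(\|T_q\|_{-n}/b_q\big)^{1+p}\,.
 \end{equation}
 It remains to find functions $\psi$ and $\chi$ as in Lemma \ref{lem:criterion}. We distinguish three cases.

 \smallskip\noindent
 Case I, $0\leq q\leq1$: Take $\psi=r$ and $\chi=0$. Then (\ref{cond1}) is clear, and (\ref{cond2}) follows from (\ref{Dr}). Finally $(D+n-1)r=n/r\geq(n-1)r^{-q}$.

 \smallskip\noindent
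 Case II, $n\leq9$ and $q=1+\theta$ with $0<\theta<1$: Put $\ell=\log(1/r)\geq0$ and take
 \begin{displaymath}
  \psi=r\,,\qquad\chi=\theta(r-1+\ell)\geq0\,.
 \end{displaymath}
 The growth conditions hold because $\chi'=O(r^{-n-1})$ and $\chi''=O(r^{-2n-2})$. After multiplication by $e^\ell$, condition (\ref{cond1}) becomes
 \begin{displaymath}
  e^{(2+\theta)\ell}-1\geq n\theta\big(1+(\ell-1)e^\ell\big)\,.
 \end{displaymath}
 Both sides vanish at $\ell=0$. Their derivatives, divided by $e^\ell$, satisfy
 \begin{displaymath}
  (2+\theta)e^{(1+\theta)\ell}\geq e(2+\theta)(1+\theta)\ell\geq6e\theta\ell\geq n\theta\ell\,.
 \end{displaymath}
 This proves (\ref{cond1}), and (\ref{cond2}) follows from $Dr>0$. The minimum of $2e^{2\ell}-1-8\ell$ is $3-4\log2>0$, so $2r^{-2}-1\geq(n-1)\ell$ for $n\leq9$. With $\psi-\chi=(1-\theta)r+\theta(1-\ell)$ we get from (\ref{Dr})
 \begin{align*}
  (D+n-1)(\psi-\chi)&=(1-\theta)\frac nr+\theta\left(\frac{n+1}{r^2}-1-(n-1)\ell\right)\\
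  &\geq(n-1)\left(\frac{1-\theta}r+\frac\theta{r^2}\right)\geq(n-1)r^{-q}\,,
 \end{align*}
 which is (\ref{cond3}).

 \smallskip\noindent
 Case III, $n$ arbitrary and $q\geq1$ close to $2$: Let $g=1-s\artanh s$. Then $g\leq1-s^2\leq r$, and
 \begin{equation}
  \label{Dg}
  Dg=\frac2{r^2}+(n-1)\left(s\artanh s+\frac{s^2}{r^2}\right)>0\,,\qquad(D+n-1)g=\frac{n+1}{r^2}\,.
 \end{equation}
 There is a constant $C$, depending only on $n$, such that $Dg\leq Cr^{-2}$ and $r^2(dg/ds)^2\leq Cr^{-2}$. Since $g\sim\log r$ as $r\downarrow0$, we can choose $L>0$ such that $2n|g|\leq1/r$ wherever $g\leq-L$.

 Put $\varepsilon=c_n/(8C)$. Choose $L_1>L$ and a smooth function $\Gamma$ on $\R$, with derivatives $\dot\Gamma\geq-\varepsilon$ and $\ddot\Gamma\leq\varepsilon$, such that
 \begin{displaymath}
  \Gamma(w)=w\ \ (w\geq-L)\,,\qquad w\leq\Gamma(w)\leq0\ \ (w\leq-L)\,,\qquad\Gamma(w)=0\ \ (w\leq-L_1)\,.
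 \end{displaymath}
 To construct it, move to the left from $-L$ and let $\dot\Gamma$ fall slowly from $1$ to $-\varepsilon$. Keep this value until $\Gamma$ is almost zero, and then let $\dot\Gamma$ return monotonically to $0$. None of these choices depends on $q$. Take
 \begin{displaymath}
  \psi=\Gamma(g)\leq r\,,\qquad\chi=\Gamma(g)-g\geq0\,.
 \end{displaymath}
 For small $t$ we have $\psi=0$ and $\chi=-g$, so the growth conditions hold as in Case II. Condition (\ref{cond3}) follows from (\ref{Dg}).

 Where $g\geq-L$, we have $\varphi=r^{-q}-g\geq0$ and $D\psi=Dg>0$. Where $g\leq-L$, we have $\varphi\geq r^{-q}-n|g|\geq r^{-q}/2$. This proves (\ref{cond1}). It also proves (\ref{cond2}), with strict inequality, where $g\leq-L_1$. On the remaining set $\{-L_1\leq g\leq-L\}$,
 \begin{displaymath}
  D\psi=\dot\Gamma(g)\,Dg-\ddot\Gamma(g)\,r^2\left(\frac{dg}{ds}\right)^2
  \geq-\frac{2C\varepsilon}{r^2}=-\frac{c_n}{4r^2}\,.
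 \end{displaymath}
 On this set $r$ is bounded away from zero. Hence there is $q_n\in[1,2)$ such that $r^{-q}\geq r^{-2}/2$ on it for all $q\geq q_n$. Then $c_n\varphi\geq c_n/(4r^2)$, and (\ref{cond2}) holds there too.
\end{proof}

The next theorem covers the parameters left out above, at the cost of three per cent in the constant.

\begin{theorem}
 \label{thm:all}
 For all $n\geq2$, all $q\in[0,2)$ and all convex bodies $K\subset\R^n$,
 \begin{displaymath}
  \|m_q(K,\cdot)\|_{-\gamma}\geq0.97\,R(K)^{1-q}\,.
 \end{displaymath}
\end{theorem}

\begin{proof}
 By Theorem \ref{thm:sharp} we may assume that $n\geq10$ and $1<q<2$. Normalise $K$ as before and put $\tau=1-q/2\in(0,\frac12)$. Since $\rho_0\geq|s|\min\{t,v-t\}$, Lemma \ref{lem:steiner} and (\ref{nonlinear}) give $y\geq1/x\geq|s|$. By (\ref{super}) and Case I above,
 \begin{displaymath}
  \|T_q\|_{-n}\geq\|T_1\|_{-n}+\int(r^{-q}-r^{-1})\,|s|\,d\nu\geq\pi+\frac1\tau-2\,.
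 \end{displaymath}
 The function
 \begin{displaymath}
  k(\tau)=b_q-\frac1\tau=\int_{-1}^1(1-|s|)(1-s^2)^{\tau-1}\,ds
 \end{displaymath}
 is convex and decreasing, with $k(0)=2\log2$ and $k(\frac12)=\pi-2$. Therefore
 \begin{displaymath}
  1-\frac{\|T_q\|_{-n}}{b_q}\leq\frac{k(\tau)-k(\frac12)}{\tau^{-1}+k(\tau)}
  \leq0.245\,\frac{\tau(1-2\tau)}{1+1.14\,\tau}\leq0.0245\,.
 \end{displaymath}
 The last step holds because $2\tau^2-0.886\,\tau+0.1$ has no real zero. Since $1+p\leq11/9$ and $(1-0.0245)^{11/9}\geq1-\frac{11}9\cdot0.0245>0.97$, the claim follows from (\ref{holder}).
\end{proof}

We return to the stationary particle process of Section \ref{sec:problem}. Shapes, sizes and orientations may depend on each other in any way, and isotropy is not assumed.

\begin{corollary}
 \label{cor:process}
 Let $q\in[0,1]\cup[q_n,2)$. Then $N\,\E R(K)^{1-q}\leq\|W_q\|_{-\gamma}$. If the left-hand side is finite, equality holds if and only if almost all particles are homothetic to one fixed ellipsoid. In particular, in every dimension,
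 \begin{displaymath}
  N\leq\left(\int_{S^{n-1}}\left(\frac{N_u}\pi\int_0^\infty\frac{dF_u(x)}x\right)^{-(n-1)}du\right)^{-1/(n-1)}.
 \end{displaymath}
\end{corollary}

\begin{proof}
 The inequality follows from (\ref{observable}), (\ref{super}) and Theorem \ref{thm:sharp}. By (\ref{ellipsoid}) it is an equality for homothetic ellipsoids.

 Conversely, suppose that equality holds with a finite value. Then $K$ is almost surely an ellipsoid. By (\ref{ellipsoid}), the $1$-homogeneous extension of $W_q^{1/(1+p)}$ is even and convex. It is finite on a set of positive measure, and hence everywhere. Equality in (\ref{super}) now shows that the support function of the centred ellipsoid $K$ is almost surely proportional to $W_q^{1/(1+p)}$.
\end{proof}

The same bounds show that, in almost every direction, no choice of convex shapes gives a larger lower tail index than the one found for balls in \cite{km}. As there, $\D(H_{2,\alpha})$ and $\D(H_3)$ denote the Weibull and Gumbel domains of attraction for minima.

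\begin{corollary}
 \label{cor:attraction}
 For almost all $u$ we have $F_u\notin\D(H_3)$, and $F_u\in\D(H_{2,\beta})$ is possible only with $\beta\leq2$. If the distribution of $R(K)$ has lower endpoint $0$ and lies in $\D(H_{2,\alpha})$, then for almost all $u$ it is possible only with $\beta\leq\min\{2,\alpha+1\}$.
\end{corollary}

\begin{proof}
 Put $J_q(u)=N_u\int x^{-q}\,dF_u(x)$. By Theorem \ref{thm:all} and (\ref{super}),
 \begin{equation}
  \label{Jq}
  \|J_q\|_{-\gamma}\geq0.97\,b_q\,N\,\E R(K)^{1-q}\,,\qquad0\leq q<2\,.
 \end{equation}
 The right-hand side tends to infinity as $q\uparrow2$, while $J_q\leq J_2+N_u$. So $J_2=\infty$ almost everywhere, and in particular $F_u$ has lower endpoint $0$ for almost all $u$. A distribution with this endpoint has all negative moments finite if it lies in $\D(H_3)$. If it lies in $\D(H_{2,\beta})$, it is regularly varying at $0$ with exponent $\beta$, so its negative moments are finite below the order $\beta$ and infinite above it, see \cite{resn87}. This proves the first claim.

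 Under the additional assumption, the right-hand side of (\ref{Jq}) is infinite for $\alpha+1<q<2$. Hence, for almost all $u$, $J_q(u)=\infty$ for all rational $q$ in this interval, and the second claim follows.
\end{proof}

Finally, cutting twice gives an inequality for planes of codimension two. For $n=3$ it concerns the chord power integrals with exponents in $(-2,-1]$.

\begin{corollary}
 \label{cor:codim2}
 Let $3\leq n\leq10$ and $1\leq q<2$. Among convex bodies of given volume in $\R^n$, exactly the balls minimise
 \begin{displaymath}
  \int|K\cap E|^{-q/(n-2)}\,dE\,,
 \end{displaymath}
 where $dE$ is the motion invariant measure on $(n-2)$-planes, restricted to those that meet the interior of $K$.
\end{corollary}

\begin{proof}
 Integrate first over the planes $E$ inside the hyperplane $\{\ip{x}{u}=\sigma\}$, and then over $(u,\sigma)$. Arithmetic means dominate means of negative order. By Theorem \ref{thm:sharp} in dimension $n-1$, the inner integral is thus at least a constant multiple of $r_K(u,\sigma)^{1-q}$. The whole integral is therefore at least a constant multiple of
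 \begin{displaymath}
  \int m_{q-1}(K,u)\,du\geq R(K)^{2-q}\,,
 \end{displaymath}
 where we used Theorem \ref{thm:sharp} in dimension $n$ with $q-1\in[0,1)$. For a ball every step is an equality. Conversely, equality in the last step requires $K$ to be an ellipsoid with constant $m_{q-1}(K,\cdot)$, which by (\ref{ellipsoid}) is a ball.
\end{proof}

\begin{thebibliography}{99}

\bibitem{dhos}
A.~Davtian, U.~Hahn, J.~Ohser and D.~Stoyan.
Estimating number density $N_V$ -- a comparison of an improved Saltykov estimator and the disector method.
\emph{Image Anal. Stereol.} 19 (2000), 209--214.

\bibitem{dreereis92}
H.~Drees and R.-D.~Reiss.
Tail behavior in Wicksell's corpuscle problem.
In \emph{Probability Theory and Applications}, Kluwer, Dordrecht, 1992, 205--220.

\bibitem{frank}
R.~L.~Frank, P.~Ivanisvili, X.~Lin, D.~Yang, S.~Yang, W.~Yuan and Y.~Zhang.
A sharp fractional perimeter inequality and a comparison of isoperimetric deficits.
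arXiv:2612.22544, 2026.

\bibitem{gg}
R.~J.~Gardner and A.~A.~Giannopoulos.
$p$-cross-section bodies.
\emph{Indiana Univ. Math. J.} 48 (1999), 593--613.

\bibitem{gz}
R.~J.~Gardner and G.~Zhang.
Affine inequalities and radial mean bodies.
\emph{Amer. J. Math.} 120 (1998), 505--528.

\bibitem{hl1}
J.~Haddad and M.~Ludwig.
Affine fractional Sobolev and isoperimetric inequalities.
arXiv:2207.06375, 2022.

\bibitem{hl2}
J.~Haddad and M.~Ludwig.
Affine Hardy--Littlewood--Sobolev inequalities.
arXiv:2212.12194, 2022.

\bibitem{hsw}
H.~Huang, B.~A.~Slomka and E.~M.~Werner.
Ulam floating bodies.
\emph{J. London Math. Soc.} 100 (2019), 425--446.

\bibitem{jjv}
T.~van der Jagt, G.~Jongbloed and M.~Vittorietti.
Stereological determination of particle size distributions for similar convex bodies.
arXiv:2305.02856, 2023.

\bibitem{km}
S.~K\"otzer and I.~Molchanov.
On the domain of attraction for the lower tail in Wicksell's corpuscle problem.
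arXiv:math/0607086, 2006.

\bibitem{lut96}
E.~Lutwak.
The Brunn--Minkowski--Firey theory II: affine and geominimal surface areas.
\emph{Adv. Math.} 118 (1996), 244--294.

\bibitem{lyz}
E.~Lutwak, D.~Yang and G.~Zhang.
$L_p$ affine isoperimetric inequalities.
\emph{J. Differential Geom.} 56 (2000), 111--132.

\bibitem{os}
J.~O'Hara and G.~Solanes.
M\"obius invariant energies and average linking with circles.
\emph{Tohoku Math. J.} 67 (2015), 51--82.

\bibitem{resn87}
S.~I.~Resnick.
\emph{Extreme Values, Regular Variation, and Point Processes}.
Springer, New York, 1987.

\bibitem{schn85}
R.~Schneider.
Inequalities for random flats meeting a convex body.
\emph{J. Appl. Probab.} 22 (1985), 710--716.

\bibitem{schn14}
R.~Schneider.
\emph{Convex Bodies: The Brunn--Minkowski Theory}, second edition.
Cambridge University Press, Cambridge, 2014.

\bibitem{wick25}
S.~D.~Wicksell.
The corpuscle problem. A mathematical study of a biometric problem.
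\emph{Biometrika} 17 (1925), 84--99.

\bibitem{wick26}
S.~D.~Wicksell.
The corpuscle problem. Second memoir. Case of ellipsoidal corpuscles.
\emph{Biometrika} 18 (1926), 151--172.

\end{thebibliography}

\end{document}
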